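# Computational limits on efficient regression of exchangeable relational arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The errors in a relational array share latent actor and layer effects, and an analyst who recovers these effects can estimate regression coefficients more precisely. We determine how much of this precision is available at moderate computational cost when the array is sparsely observed. For every exchangeable error law with finite conditional Fisher information, and all but countably many sampling exponents, we find the exact asymptotic minimax variance among estimators of low degree. It is governed by the most informative configurations of relations that occur around a typical observation. Polynomial-time estimators approach this variance without knowledge of the error law. It can exceed the attainable Cramér–Rao bound by any factor, although both correspond to the parametric rate. With $n$ actors and about $n$ layers, the two bounds agree between $n^{3/2}$ and $n^2$ observations, while infinitely many different computational thresholds occur below $n^{3/2}$. Under a standard cryptographic assumption, the bound holds for all polynomial-time estimators on a nonparametric family of error laws.

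## 1 Introduction

Trade between countries by sector and messages between individuals by topic are examples of relational arrays, whose entries are indexed by a sender, a receiver and a layer. Marrs, Fosdick and McCormick (2023) study the regression

$$y_{ijr}=\beta^Tx_{ijr}+\xi_{ijr}\qquad(i,j=1,\dots,n;\ i\ne j;\ r=1,\dots,R),\tag{1}$$

in which the law of the errors is unchanged by relabelling the actors or the layers.

Two kinds of method are in use. One fits latent variables for the actors and layers, usually by Markov chain Monte Carlo (Hoff, 2005, 2011). The other averages simple functions of residuals (Fafchamps and Gubert, 2007). Marrs et al. (2023) sharpen the second kind by pooling over pairs of relations in the same configuration, and recommend the resulting generalized least squares estimator partly for its speed. This leaves open whether speed must be paid for in precision. Could a fast method that pools over larger configurations always match the best use of the latent variables?

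We answer this question for arrays observed at a random set of cells. The best variance among estimators of low degree, a standard proxy for feasible computation, is given by a single formula valid for general exchangeable errors. Pooling over configurations approaches this variance. We also find the best variance with unlimited computation and show when the two differ.

The closest earlier work concerns detection or recovery of the latent variables themselves. The threshold $n^{3/2}$ is familiar from tensor completion and planted constraint satisfaction (Barak and Moitra, 2016; Feldman et al., 2018), and Kunisky (2025) proves low-degree detection bounds for general block models. Low-degree bounds for estimation are developed by Schramm and Wein (2022) and Sohn and Wein (2025). Montanari and Wein (2025) find the exact constant-degree error for rank-one matrices. El Alaoui and Montanari (2021) study gaps for local algorithms on sparse graphs, and Ghandali (2026) considers a Cramér–Rao inequality restricted to low-degree statistics in the sparse block model. To our knowledge, an exact and attained computational efficiency bound has not previously been given for regression with dependent errors, nor an exact low-degree error for general exchangeable arrays.

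## 2 Inference in sparsely observed relational regression

### 2.1 Model and conditions

We call $c=(i,j,r)$ a *cell*, and its two actors and its layer its *vertices*. The *root* is the cell $o=(1,2,1)$. We take the errors from an infinite exchangeable array in which subarrays on disjoint sets of vertices are independent. Such arrays have the Aldous–Hoover form (Kallenberg, 2005, Ch. 7)

$$\xi_{ijr}=f\big(U_i,U_j,W_r,\;V_{\{i,j\}},V'_{ir},V'_{jr},\;V''_{\{i,j\}r}\big),\tag{2}$$

where the arguments are independent uniform variables. The first three are *vertex effects* and the next three are *pair effects*. The function $f$ is fixed and measurable.

**Condition 1.**

* (A1) The errors follow (2) and have finite variance.
* (A2) Given $\xi_{211}$ and the vertex and pair effects, $\xi_{121}$ has an absolutely continuous density. Its negative logarithmic derivative at $\xi_{121}$, denoted $s_o$, satisfies $E(s_o^2)<\infty$.
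* (B1) The covariates $x_c\in\mathbb R^p$ are independent, identically distributed and bounded, with mean zero and nonsingular covariance $\Sigma$.
* (B2) We have $R=n^{1+o(1)}$. Each cell belongs to the observed set $\mathcal O$ independently with probability $\rho_n$, and $N=E|\mathcal O|=n^{\alpha+o(1)}$ with $1<\alpha<3$.
* (B3) The errors, the covariates and $\mathcal O$ are mutually independent.

We write $s_c$ for the analogue of $s_o$ at cell $c$, $\xi_F$ for the errors on a set $F$ of cells, and $\|\cdot\|$ for the $L^2$ norm. Let $Y$ be any function of the vertex effects, the pair effects and the errors other than $\xi_c$. Integration by parts gives

$$E\{s_c\,\psi(\xi_c,Y)\}=E\{\psi'(\xi_c,Y)\}\tag{3}$$

for bounded $\psi$ with a bounded continuous derivative $\psi'$ in its first argument. Thus $\|E(s_c\mid\xi_c,Y)\|^2$ is the Fisher information for the location of $\xi_c$ when $Y$ is known.

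Fix $\beta_0$ and a contrast $a\neq0$, and put $\nu=a^T\Sigma^{-1}a$. We measure a sequence $T$ of estimators of $a^T\beta$ by its local asymptotic risk,

$$\mathrm{risk}(T)=\sup_{B}\ \limsup_{n\to\infty}\ \sup_{|\beta-\beta_0|\le BN^{-1/2}}N\,E_\beta(T-a^T\beta)^2 .$$

Our lower bounds also hold with the limit inferior.

### 2.2 Estimators of low degree

An estimator has *degree* at most $D$ if

$$T=\sum_{F\subset\mathcal O,\ |F|\le D}T_F(y_F;X,\mathcal O),$$

where each term is square integrable under every $\beta$. This is the coordinate degree of Hopkins (2018) and Kunisky (2025). A term may be any function of its $D$ responses, and may use all the covariates, the whole sampling pattern, $\beta_0$ and the true error law. The class includes all polynomials of degree $D$ in the responses and all weighted $U$-statistics of order $D$.

## 3 Information under exchangeability

### 3.1 Admissible motifs

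A *motif* is a finite set $H$ of cells containing the root. For $F\subset H\setminus\{o\}$, let $v(F)$ be the number of vertices of $F$ that are not vertices of the root. The motif is *$\alpha$-admissible* if

$$v(F)>(3-\alpha)|F|\quad\text{for every nonempty }F\subset H\setminus\{o\}.\tag{4}$$

These are the safe extensions of Shelah and Spencer (1988). The expected number of observed copies of $F$ at a given cell is $n^{v(F)-(3-\alpha)|F|+o(1)}$, so (4) asks that every part of the motif be abundant. We define the *motif information*

$$J_\alpha=\sup\big\{\|E(s_o\mid\xi_H)\|^2:\ H\text{ is }\alpha\text{-admissible}\big\}.\tag{5}$$

By (3), it depends only on the law of the errors. It is positive, finite and nondecreasing in $\alpha$, and so has at most countably many discontinuities.

### 3.2 Impact of exchangeability on attainable precision

A statistic of low degree can combine superpolynomially many overlapping configurations with arbitrary weights. Our key result is that this achieves no more than one well-chosen motif of bounded size.

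Given $\mathcal O$, let $\Pi_D$ be the orthogonal projection onto the closed span of the square-integrable functions of at most $D$ observed errors. Let $\zeta_c$ be any fixed square-integrable function of the seven arguments in (2). Define $J_\alpha(\zeta)$ by (5) with $\zeta_o$ in place of $s_o$.

**Proposition 1.** *Assume Condition 1. Let $\alpha<\alpha'<3$, and let $D\to\infty$ with*

$$D\le n^\delta\quad\text{for some }\ \delta<\frac{\alpha'-\alpha}{\alpha'-1}.\tag{6}$$

*Then*

$$J_\alpha(\zeta)-o(1)\le\frac1N E\sum_{c\in\mathcal O}\|\Pi_D\zeta_c\|^2\le J_{\alpha'}(\zeta)+o(1).$$

The proposition gives the low-degree error for recovering any latent quantity attached to a cell. Applied to the score, it yields the efficiency bound.

**Theorem 1.** *Assume Condition 1.*

*(a) If $\alpha<\alpha'<3$ and $D$ satisfies (6), every estimator of degree at most $D$ has risk at least $\nu/J_{\alpha'}$.*

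*(b) For every $\epsilon>0$, some polynomial-time estimator of bounded degree has risk at most $\nu/J_\alpha+\epsilon$.*

*Hence, at every continuity point of $\alpha\mapsto J_\alpha$, the infimum of the risk over estimators of degree $n^{o(1)}$ is exactly*

$$a^T(J_\alpha\Sigma)^{-1}a .$$

Proofs are given in Sections S1–S3.

## 4 Motif estimator definition and evaluation

### 4.1 Motif estimator

The bound can be approached without knowing the error law. We combine the one-step construction of adaptive estimation (Bickel, 1982) with score matching (Cox, 1985; Hyvärinen, 2005). Feng et al. (2024) use score matching for regression with independent errors.

Let $G_\alpha$ be the union of one copy of each $\alpha$-admissible motif, the copies sharing only the root and its vertices. List as $\phi_1,\phi_2,\dots$ the sines and cosines of the finite rational linear combinations of the coordinates indexed by $G_\alpha$. Fix $m$, write $\phi=(\phi_1,\dots,\phi_m)^T$, and let $H\subset G_\alpha$ be a motif containing the cells on which $\phi$ depends.

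For each observed cell $c=(i,j,r)$, look for an observed copy $H_c$ of $H$ with root $c$ whose other vertices all have labels congruent to $i+j+r$ modulo $\lceil\log n\rceil$. Keep the first copy found, and let $\mathcal O'$ be the set of cells that have one. The congruence makes most pairs of copies disjoint. This step uses only $\mathcal O$ and takes polynomial time.

Let $\tilde\beta$ be the ordinary least squares estimator and $e$ its residuals. Let $\hat\Gamma$ and $\hat d$ be the averages over $\mathcal O'$ of $\phi(e_{H_c})\phi(e_{H_c})^T$ and $\partial_o\phi(e_{H_c})$, where $\partial_o$ differentiates in the root coordinate. With $\hat\theta=(\hat\Gamma+I/m)^{-1}\hat d$, define

$$\hat\beta_m=\tilde\beta+\frac{(X^TX)^{-1}}{\hat\theta^T\hat d}\sum_{c\in\mathcal O'}x_c\,\hat\theta^T\phi(e_{H_c}),\qquad \hat V_m=\frac{\hat\theta^T\hat\Gamma\hat\theta}{(\hat\theta^T\hat d)^2}(X^TX)^{-1}.$$

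**Theorem 2.** *Under Condition 1, for every sufficiently large $m$ there is a constant $\sigma_m^2$ such that*

$$N^{1/2}(\hat\beta_m-\beta)\to_d\mathrm N(0,\sigma_m^2\Sigma^{-1}),\qquad N\hat V_m\to_p\sigma_m^2\Sigma^{-1}.$$

*Moreover, $\sigma_m^2\to1/J_\alpha$ as $m\to\infty$.*

### 4.2 Comparison with unrestricted estimation

The information available to an analyst who knows the vertex effects is

$$J_{\rm lat}=\|E(s_o\mid\xi_o,U_1,U_2,W_1)\|^2 .$$

To describe partial knowledge, consider features $Z_i=z(U_i)$ and $Z'_r=z'(W_r)$. Call them *closed* if, given $(Z_1,Z_2,Z_1')$, the error $\xi_o$ is independent of each of the pairs $(U_1,U_2)$, $(U_1,W_1)$ and $(U_2,W_1)$. Section S4 shows that there is a coarsest closed choice, which we call the *accessible features*. For these features, put

$$J_{\rm acc}=\|E(s_o\mid\xi_o,Z_1,Z_2,Z'_1)\|^2 .$$

**Theorem 3.** *Assume Condition 1.*

*(a) If $1<\alpha<2$, the smallest risk among all estimators is $\nu/J_{\rm lat}$.*

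*(b) If $1<\alpha\le2$, then $J_{\rm acc}\le J_\alpha\le J_{\rm lat}$. If $3/2<\alpha\le2$, then $J_\alpha=J_{\rm lat}$.*

*(c) If $1<\alpha\le3/2$ and $f$ does not depend on the pair effects, then $J_\alpha=J_{\rm acc}$.*

Between $n^{3/2}$ and $n^2$ observations, then, restricting computation costs no precision under any law satisfying Condition 1. For $1<\alpha<3/2$ and arrays without pair effects, the optimal risk remains $\nu/J_{\rm acc}$ at degree $n^\delta$ for every $0<\delta<3-2\alpha$. It exceeds the unrestricted optimum by exactly the factor $J_{\rm lat}/J_{\rm acc}$.

### 4.3 All polynomial-time estimators

We next replace low degree by polynomial time, using the assumption known as sparse learning parity with noise. For the binary case see Feige (2002) and Alekhnovich (2003), and for general fields see Dao et al. (2023).

**Condition 2.** Fix a prime $q$ and $0<\eta<1$, and let $A$ be uniform on $\mathbb F_q^M$. A sample consists of three distinct uniform indices $k_1,k_2,k_3$, uniform nonzero coefficients $\omega_1,\omega_2,\omega_3$, and a label. The label equals $\sum_l\omega_lA_{k_l}$ with probability $1-\eta$ and is otherwise uniform. For every $\epsilon>0$, every randomized polynomial-time test has advantage $o(1)$ in distinguishing $M^{3/2-\epsilon}$ such samples from samples with independent uniform labels.

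**Theorem 4.** *Assume Conditions 1 and 2, with $1<\alpha<3/2$. Suppose each vertex effect consists of its accessible feature and an independent uniform element of $\mathbb F_q$. Suppose that, given the vertex effects, the errors are independent with densities*

$$p_0(e\mid z)\{1+\Delta(e,z,b)\},\qquad|\Delta|\le(1-\eta)(q-1)^{-3}.$$

*Here $z$ holds the accessible features of the cell, $b\in\mathbb F_q^3$ holds the remaining components, and $p_0$ is the density given $z$. Then the infimum of the risk over randomized polynomial-time estimators is $\nu/J_{\rm acc}$.*

As usual in such reductions, we assume that the fixed distributions used in Section S5 can be sampled in polynomial time, to the precision at which the estimator reads its input.

## 5 Patterns in three error models

**A model in which least squares cannot be improved in polynomial time.** Give actors and layers independent fair signs $A_i$ and $C_r$. Let $\varphi$ be the standard normal density, and let the errors be conditionally independent with densities

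$$\varphi(e)\{1+\tfrac12A_iA_jC_r\sin(\tau e)\}.$$

Given any two of its signs, an error is standard normal. The accessible features are therefore trivial and $J_{\rm acc}=1$, whereas

$$J_{\rm lat}=1+\int\frac{\tau^2\cos^2(\tau e)}{4-\sin^2(\tau e)}\,\varphi(e)\,de\ge1+\frac{\tau^2}8 .$$

For $1<\alpha<3/2$, no estimator of degree $n^{o(1)}$ improves on the asymptotic variance $\nu$ of ordinary least squares. Under Condition 2 with $q=2$ and $\eta=1/2$, neither does any polynomial-time estimator. Unlimited computation reduces the variance by a factor that is arbitrarily large for large $\tau$.

**A multilinear model.** The gap also occurs in a standard model (Hoff, 2011). Let

$$\xi_{ijr}=(\tau/k)^{1/2}\sum_{l=1}^ku_{il}u_{jl}w_{rl}+\varepsilon_{ijr},$$

with $\tau>0$ and all variables independent standard normal. Here $J_{\rm lat}=1$. The absolute values of the factors are closed features, since the signs at any one vertex randomize every summand. Given these features, the error is a nondegenerate normal location mixture, so $J_{\rm acc}<1$.

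As $k\to\infty$, the mixing law tends to $\mathrm N(0,\tau)$ by Lyapunov's theorem. The Fisher information of a unit-variance normal mixture is bounded and weakly continuous in the mixing law. Since also $J_{\rm acc}\ge1/\mathrm{var}(\xi_o)$, we obtain $J_{\rm acc}\to1/(1+\tau)$. For $1<\alpha<3/2$ and large rank, estimators of low degree thus gain almost nothing over least squares.

**A model with pair effects.** Without pair effects, $3/2$ is the only possible threshold in $(1,2)$. With them there are infinitely many others, even though a vanishing fraction of observed cells share a pair.

**Theorem 5.** *For each integer $k\ge1$, let $\alpha_k=1+k/(2k+1)$. There is an error law satisfying (A1) and (A2) for which $J_\alpha$ is constant and less than $J_{\rm lat}$ on $(1,\alpha_k]$, and equals $J_{\rm lat}$ on $(\alpha_k,2]$.*

The corresponding sample sizes are $n^{4/3},n^{7/5},n^{10/7},\dots$. By Theorem 3(a), the unrestricted bound does not change at any of them.

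## 6 Discussion

Pooling over configurations, extended from pairs of relations to admissible motifs, is asymptotically optimal among estimators of low degree. The guarantee is asymptotic, and the exponent in the running time grows with the motif.

The unconditional lower bound concerns degree. It cannot hold for every polynomial-time estimator under every law, because Gaussian elimination can exploit parities that are observed without noise. We have proved the polynomial-time statement only for the laws in Theorem 4, under Condition 2. We have not treated the discontinuity points of $J_\alpha$, the unrestricted bound for $\alpha\ge2$, or covariates that have actor effects of their own.

# Supplementary material

## S1 Proof of Proposition 1

Call a countable set $G$ of cells containing $o$ admissible if all its finite submotifs are admissible. By martingale convergence, an $\alpha$-admissible $G$ satisfies

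$$\|E(\zeta_o\mid\xi_G)\|^2\le J_\alpha(\zeta).\tag{S1}$$

A union of admissible sets that share only the root and its vertices is admissible, because both sides of (4) add. In particular $G_\alpha$ is admissible, and it gives equality in (S1).

The first lemma bounds a projection by constructing a dual certificate on a larger probability space, a strategy also used by Sohn and Wein (2025). Here the certificate is built from actors and layers outside the sample.

**Lemma S1.** *Fix $\mathcal O$ and $c\in\mathcal O$. Suppose that $F\cup\{c\}$, rooted at $c$, is $\alpha'$-admissible for every $F\subset\mathcal O$ with $|F|\le D$. Then $\|\Pi_D\zeta_c\|^2\le J_{\alpha'}(\zeta)$.*

*Proof.* In the infinite array, place a copy $G$ of $G_{\alpha'}$ with root $c$ and all other vertices outside the $n$ actors and $R$ layers. Put $\tilde\zeta=E(\zeta_c\mid\xi_G)$. By exchangeability, $\|\tilde\zeta\|^2=J_{\alpha'}(\zeta)$.

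For $F$ as in the statement, $G\cup F$ is $\alpha'$-admissible. By (S1),

$$\|E(\zeta_c\mid\xi_{G\cup F})-\tilde\zeta\|^2=\|E(\zeta_c\mid\xi_{G\cup F})\|^2-\|\tilde\zeta\|^2\le0 .$$

Thus $\zeta_c-\tilde\zeta$ is orthogonal to every square-integrable function of $\xi_F$. The same $\tilde\zeta$ serves for all $F$. Hence $\Pi_D\zeta_c=\Pi_D\tilde\zeta$, whose norm is at most $\|\tilde\zeta\|$. ∎

The second lemma is a standard count of extensions (Spencer, 1990).

**Lemma S2.** *Condition on a given cell $c$ being observed. Each of the following has probability tending to one, uniformly in $c$.*

*(i) Under (6), the hypothesis of Lemma S1 holds.*

*(ii) For a fixed $\alpha$-admissible motif $H$, the copy $H_c$ of Section 4.1 exists.*

*Proof.* (i) Put $\vartheta=3-\alpha'\in(0,2)$ and $M=n+R$. If the hypothesis fails, then for some $1\le t\le D$ there are $t$ further observed cells lying on the vertices of $c$ and $\lfloor\vartheta t\rfloor$ others. Those vertices can be chosen in at most $(CM/t)^{\vartheta t}$ ways. They support at most $(2t+3)^3$ cells, from which $t$ can be chosen in at most $(Ct^2)^t$ ways. The failure probability is therefore at most

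$$\sum_{t=1}^D\big(CM^{\vartheta}t^{2-\vartheta}\rho_n\big)^t\le\sum_{t\ge1}\big(n^{\alpha-\alpha'+\delta(\alpha'-1)+o(1)}\big)^t\to0 .$$

(ii) Each residue class contains $n^{1+o(1)}$ actors and $n^{1+o(1)}$ layers. Let $Y$ count the permitted embeddings of $H$ whose cells are all observed. Grouping pairs of embeddings by their common non-root cells gives

$$\frac{\mathrm{var}(Y)}{(EY)^2}\le\sum_{\varnothing\ne F\subset H\setminus\{o\}}n^{-v(F)+o(1)}\rho_n^{-|F|}.$$

This tends to zero by (4), and Chebyshev's inequality applies. ∎

The upper bound in Proposition 1 follows from Lemmas S1 and S2(i), since each exceptional cell contributes at most $\|\zeta_o\|^2$. For the lower bound, fix an $\alpha$-admissible $H$. If $H_c$ exists and $D\ge|H|$, then $\|\Pi_D\zeta_c\|\ge\|E(\zeta_o\mid\xi_H)\|$. Apply Lemma S2(ii) and take the supremum over $H$. ∎

## S2 Proof of Theorem 1(a)

Let $\lambda(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, a density with Fisher information $10$. Put $u=\Sigma^{-1}a/\nu$, so that $a^Tu=1$ and $u^T\Sigma u=1/\nu$. Let $\beta=\beta_0+tu$, where $t$ has density $\lambda_B(t)=\lambda(t/w)/w$ with $w=B/(|u|N^{1/2})$.

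Given $\mathcal O$, equation (3) shows that the law of $\xi_{\mathcal O}$ has the square-integrable score $E(s_c\mid\xi_{\mathcal O})$ in coordinate $c$. It therefore has a weakly differentiable density with finite Fisher information, and the score for $t$ is

$$S=\sum_{c\in\mathcal O}(u^Tx_c)E(s_c\mid\xi_{\mathcal O}).$$

For any $T$ of finite Bayes risk, integration by parts in $t$ gives the identity behind the van Trees inequality (Gill and Levit, 1995):

$$E\big[(T-a^T\beta)\{S+\lambda_B'(t)/\lambda_B(t)\}\big]=1 .$$

Suppose $T$ has degree at most $D$. Given $(t,X,\mathcal O)$, it is a sum of functions of at most $D$ errors each, so $T-a^T\beta$ lies in the range of $\Pi_D$. We may thus replace $S$ by $\tilde S=\sum_c(u^Tx_c)\Pi_Ds_c$. By (B1) and (B3),

$$E(\tilde S\mid t)=0,\qquad E(\tilde S^2)=\nu^{-1}E\sum_{c\in\mathcal O}\|\Pi_Ds_c\|^2 .$$

The Cauchy–Schwarz inequality now gives

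$$N\,E(T-a^T\beta)^2\ge\Big(\frac1{\nu N}E\sum_{c\in\mathcal O}\|\Pi_Ds_c\|^2+\frac{10|u|^2}{B^2}\Big)^{-1}.\tag{S2}$$

Apply the upper bound of Proposition 1, whose proof does not require $D\to\infty$, and let $B\to\infty$. ∎

For unrestricted estimators, including randomized ones, the same argument gives (S2) with $E(s_c\mid\xi_{\mathcal O})$ in place of $\Pi_Ds_c$.

## S3 Proofs of Theorem 2 and Theorem 1(b)

**A law of large numbers.** By Lemma S2(ii), $|\mathcal O'|/N\to1$ in $L^2$. Given $\mathcal O$, each $\xi_{H_c}$ has the law of $\xi_H$, and vertex-disjoint copies are independent.

Two copies can meet only if their roots meet, or they use the same residue class, or a root vertex of one lies in the residue class of the other. These cases cover a fraction $O(1/\log n)$ of all pairs of cells. Hence, for bounded $g$,

$$N^{-1}\sum_{c\in\mathcal O'}g(\xi_{H_c})\to Eg(\xi_H)\quad\text{in }L^2.\tag{S3}$$

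**A linear expansion.** Let $g$ be a trigonometric polynomial. For $l\in H$, write $c(l)$ for the corresponding cell of $H_c$. With $h=N^{1/2}(\beta-b)$, Taylor's theorem gives, uniformly in $b\in\mathbb R^p$,

$$N^{-1/2}\sum_{\mathcal O'}x_c\,g\{(y-Xb)_{H_c}\}=N^{-1/2}\sum_{\mathcal O'}x_c\,g(\xi_{H_c})+\sum_{l\in H}Q_lh+O\big(|h|^2|\mathcal O|N^{-3/2}\big),\tag{S4}$$

where $Q_l=N^{-1}\sum_{\mathcal O'}x_cx_{c(l)}^T\,\partial_lg(\xi_{H_c})$.

By (B1) and (S3), $Q_o\to\Sigma\,E(\partial_og)$ in $L^2$. For $l\ne o$, the terms indexed by $c$ and $c'$ are orthogonal unless $c'\in\{c,c(l)\}$, since otherwise $x_{c'}$ occurs only once in their product. Thus $Q_l\to0$ in $L^2$.

Given the errors and $\mathcal O$, the first sum on the right of (S4) has independent, centred, bounded terms. By (S3) and Lindeberg's theorem it converges to $\mathrm N\{0,E(g^2)\Sigma\}$, and its second moments converge as well.

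**Proof of Theorem 2.** Conditions (A1), (B1) and (B3) give $\tilde\beta-\beta=O_p(N^{-1/2})$. By (S3), $\hat\Gamma\to_p\Gamma=E(\phi\phi^T)$ and $\hat d\to_pd=E(\partial_o\phi)$. Put $\psi_m=d^T(\Gamma+I/m)^{-1}\phi$ and $\tilde s=E(s_o\mid\xi_{G_\alpha})$.

By (3), $d=E(\tilde s\phi)$, so the coefficients of $\psi_m$ minimize $\|\tilde s-\theta^T\phi\|^2+|\theta|^2/m$. The span of $\phi_1,\phi_2,\dots$ is dense in the square-integrable functions of $\xi_{G_\alpha}$. Therefore $\psi_m\to\tilde s$ in $L^2$. Both $E(\psi_m^2)$ and $\kappa_m=E(\partial_o\psi_m)=E(\tilde s\psi_m)$ then tend to $J_\alpha>0$.

Whenever $\kappa_m>0$, apply (S4) to each component of $\phi$ at $b=\tilde\beta$. This gives

$$N^{1/2}(\hat\beta_m-\beta)=(\kappa_m\Sigma)^{-1}N^{-1/2}\sum_{\mathcal O'}x_c\psi_m(\xi_{H_c})+o_p(1).$$

The theorem follows with $\sigma_m^2=E(\psi_m^2)/\kappa_m^2$. ∎

**Proof of Theorem 1(b).** Take

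$$T=a^T\beta_0+a^T(N\kappa_m\Sigma)^{-1}\sum_{\mathcal O'}x_c\psi_m\{(y-X\beta_0)_{H_c}\}.$$

This estimator has degree at most $|H|$ and is computable in polynomial time. By (S4) with $b=\beta_0$, its risk is $\nu\sigma_m^2$, which tends to $\nu/J_\alpha$. ∎

## S4 Proof of Theorem 3

### S4.1 The unrestricted bound

Let $\bar s_c$ be the conditional expectation of $s_c$ given $\xi_c$ and the vertex effects of $c$. Call an observed cell *isolated* if no other observed cell shares two of its vertices. For $\alpha<2$, the expected number of cells that are not isolated is $O\{N\rho_n(n+R)\}=o(N)$.

If $c$ is isolated, then $(s_c,\xi_c)$ is independent of the other observed errors given the vertex effects. Hence $\|E(s_c\mid\xi_{\mathcal O})\|^2\le J_{\rm lat}$. The unrestricted form of (S2) gives the lower bound in (a).

For attainment, fix $0<\epsilon<1$. Partition $[0,1]$ into $k$ intervals, and label each vertex by the interval containing its effect. For large $k$ there is a function $\psi(e,\ell)$ of an error and three labels, a trigonometric polynomial in $e$, that is within $\epsilon$ of $\bar s_o$ in $L^2$ at the true labels.

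Assign each isolated cell independently to a training set with probability $\epsilon$. Among all $k^{n+R}$ labellings of the vertices, let $\hat\ell$ maximize

$$\sum_{c\ \rm training}(2\psi'-\psi^2)(y_c-x_c^T\beta_0,\ell_c).$$

Let $\mathcal I$ be the set of remaining isolated cells, and define

$$T=a^T\beta_0+a^T(NJ_{\rm lat}\Sigma)^{-1}\sum_{c\in\mathcal I}x_c\psi(y_c-x_c^T\beta_0,\hat\ell_c).$$

All statements below are uniform over $|\beta-\beta_0|\le BN^{-1/2}$. Write $E_*$ for expectation given $\mathcal O$ and the vertex effects, under which isolated cells are independent. Replacing $y_c-x_c^T\beta_0$ by $\xi_c$ changes each training term by $O(N^{-1/2})$. Since $n+R=o(N)$, Hoeffding's inequality and a union bound apply over all labellings. Together with (3), they show that the criterion divided by $\epsilon N$ is uniformly within $o_p(1)$ of

$$N^{-1}\sum_{c\ \rm isolated}E_*(\bar s_c^2)-\mathcal E(\ell),\qquad\mathcal E(\ell)=N^{-1}\sum_{c\ \rm isolated}E_*\{\psi(\xi_c,\ell_c)-\bar s_c\}^2 .$$

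Averages over observed cells of integrable functions of the vertex effects converge to their means, by truncation and the disjointness of most pairs of cells. So the first term tends to $J_{\rm lat}$, and comparison with the true labelling gives $\mathcal E(\hat\ell)\le\epsilon^2+o_p(1)$.

Now condition also on the training set and its data, so that $\hat\ell$ is fixed. By (3) and the Cauchy–Schwarz inequality, both $N^{-1}\sum_{\mathcal I}E_*(\psi^2)$ and $N^{-1}\sum_{\mathcal I}E_*(\psi')$ equal $J_{\rm lat}+O(\epsilon)+o_p(1)$. They are bounded by a multiple of $|\mathcal O|/N$, so the $o_p(1)$ terms vanish in $L^2$. A Taylor expansion as in (S4) gives

$$N\,E_\beta(T-a^T\beta)^2\le\nu/J_{\rm lat}+C\epsilon(1+B)^2+o(1),$$

where $C$ does not depend on $\epsilon$ or $B$. Letting $\epsilon\to0$ sufficiently slowly with $n$ proves (a).

### S4.2 Existence of the accessible features

Write $(L_1,L_2,L_3)=(U_1,U_2,W_1)$. Identify features with the sigma-fields they generate on $[0,1]$, completed by the null sets.

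Let $(k,l,t)$ be an ordering of the three positions. Let $g$ be bounded, and let $F$ be a bounded feature-measurable function. Since the $L$'s are independent, the features are closed exactly when every function $E\{g(\xi_o)F(L_t)\mid L_k,L_l\}$ depends only on the features of $L_k$ and $L_l$. The conditional expectations acting on these two arguments commute. Closedness is therefore equivalent to the requirement that

$$E\{g(\xi_o)h(L_l)F(L_t)\mid L_k\}\ \text{ is feature-measurable}\tag{S5}$$

for all orderings, all such $g$ and $F$, and all bounded $h$.

The full sigma-fields satisfy (S5), and (S5) is preserved under intersection. A coarsest closed choice therefore exists.

### S4.3 Upper bounds on the motif information

If $\alpha\le2$, every non-root cell of an admissible motif has at least two non-root vertices. The root is then isolated in the motif, and $J_\alpha\le J_{\rm lat}$.

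Now let $\alpha\le3/2$, and suppose $f$ does not depend on the pair effects. We use a peeling argument familiar from pairwise independent constraint satisfaction (Benabbas et al., 2012).

Let $H$ be admissible. Any nonempty set of non-root cells of $H$ has a non-root vertex that lies in only one of them. Otherwise a set of $t$ cells would have at most $3t/2$ non-root vertices, contrary to (4). We can therefore delete the non-root cells one at a time, each having a vertex that belongs to no other remaining cell.

Condition on the accessible features of all vertices, and let $c$ be the next cell to be deleted. Integrate out the effect of its private vertex. By closedness, $\xi_c$ is then independent of the other vertex effects, the remaining errors and $s_o$. Deleting $c$ thus leaves the conditional expectation of $s_o$ unchanged. After all deletions,

$$E(s_o\mid\xi_H,\text{all accessible features})=E(s_o\mid\xi_o,Z_1,Z_2,Z_1').$$

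Hence $J_\alpha\le J_{\rm acc}$.

### S4.4 Lower bounds on the motif information

We construct an admissible set whose errors determine the required score. Long paths are used for a related purpose by Shah and Yu (2019). The way in which known features unlock further ones resembles the staircase learning of Abbe et al. (2023).

**Chains.** Choose a position $k$, and a *link* consisting of one or both of the other positions. Links of size two are allowed only if $\alpha>3/2$. A chain from vertex $w$ to vertex $w'$ is a sequence of cells $c_1,\dots,c_{2t}$ such that:

* $c_1$ has $w$, and $c_{2t}$ has $w'$, in position $k$;
* $c_{2j-1}$ and $c_{2j}$ share their vertices in the link;
* $c_{2j}$ and $c_{2j+1}$ share their vertex in position $k$;
* there are no other coincidences, and all vertices other than $w$ and $w'$ are new.

Count new vertices along each run of consecutive cells. With a link of size one, a proper subset of $j$ cells has at least $2j$ new vertices, and the whole chain has $4t-1$. With a link of size two, the counts are at least $3j/2$ and exactly $3t-1$. Fix $t$ so large that, in each allowed case, every nonempty subset of $j$ cells has more than $(3-\alpha)j$ new vertices.

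Begin with the root, infinitely many vertex-disjoint *reference cells*, and infinitely many further actors and layers called *anchors*. Join each non-anchor vertex to each anchor of the same kind by infinitely many chains of each allowed type. Repeat this for the newly created vertices, and so on. The resulting set $G$ is $\alpha$-admissible, because the counts of new vertices add.

**Observable features.** Consider a bounded function $F(\cdot)$ of a vertex effect, which may also depend on the effects of finitely many anchors. Call it *observable* if its value at every non-anchor vertex of the relevant kind is almost surely a function of $\xi_G$. Constants are observable, and so are products of observable functions.

Take a chain type, and let $g$ be a sine or cosine with rational frequency. If a position remains outside $k$ and the link, take an observable $F$ for that position; otherwise put $F=1$. Let $\Lambda$ collect the vertex effects of the link and, for a link of size two, its pair effect. With the anchor effects fixed, define the operator

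$$\mathcal Mh=E\{g(\xi_o)\,F\,h(\Lambda)\mid L_k\}.$$

Along each chain from $w$ to an anchor $w'$, multiply the values of $g(\xi_c)F$ over the cells. Given the effects of $w$ and the anchors, these products are bounded, independent and identically distributed across chains. Their mean is the kernel of $(\mathcal M\mathcal M^*)^t$ evaluated at the effects of $w$ and $w'$. By the strong law, this kernel is an observable function of its first argument.

Apply the construction with infinitely many anchors $w'$ on which $F$ does not depend. The resulting functions are conditionally independent and identically distributed elements of $L^2[0,1]$. Their closed span almost surely contains the support of their law, and hence the range of $(\mathcal M\mathcal M^*)^t$. That range has the same closure as the range of $\mathcal M$.

Starting from the constant $1$, repeatedly take products and apply the construction to every available choice. This produces a countable family of observable functions, closed under products. For almost all anchor effects, the sigma-fields they generate satisfy (S5), first for the chosen $g$ and $F$ and then for all by a monotone class argument. They therefore contain the accessible features.

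If $\alpha>3/2$, the links of size two give more. The function $E\{g(\xi_o)\mid L_1,L_2,L_3\}$ is then fixed by projection onto the generated features in each of its three arguments. So these features determine the conditional law of $\xi_o$ given the vertex effects.

**Recovering the score.** Let $s^*$ be the conditional expectation of $s_o$ given $\xi_o$, the generated features at the root, and the anchor effects. The anchor effects are independent of the variables at the root. Thus $\|s^*\|^2\ge J_{\rm acc}$, and $\|s^*\|^2=J_{\rm lat}$ if $\alpha>3/2$.

It remains to show that $s^*$ is a function of $\xi_G$, although the anchor effects are unknown. List all products of one $g(\xi_o)$ with one function from our family at each root vertex, and let $\Phi$ hold the first $m$ products. Given the anchor effects, the projection of $s_o$ onto their span is $d^T\Gamma^+\Phi$. Here $\Gamma^+$ is the pseudoinverse of the conditional mean of $\Phi\Phi^T$, and, by (3), $d$ is the conditional mean of $\partial_o\Phi$.

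Both conditional means are limits of averages over the reference cells, so the projection is a function of $\xi_G$. It converges to $s^*$ in $L^2$ as $m\to\infty$. Consequently, by (S1),

$$\|s^*\|^2=E(s^*s_o)=E\{s^*E(s_o\mid\xi_G)\}\le\|s^*\|J_\alpha^{1/2}.$$

Together with Section S4.3, this proves (b) and (c). ∎

## S5 Proof of Theorem 4

The upper bound follows from Theorems 1(b) and 3(c).

For the lower bound, let $\chi(t)=\exp(2\pi\mathrm it/q)$ and expand

$$\Delta(e,z,b)=\sum_{\omega\in\mathbb F_q^3}\hat\Delta(e,z,\omega)\chi(\omega^Tb).$$

By closedness, $\Delta$ averages to zero over each coordinate of $b$. So $\hat\Delta$ vanishes unless all three coordinates of $\omega$ are nonzero.

Take an instance of the problem in Condition 2 with $M=n+R$, identifying its variables with the actors and layers. Keep the samples whose indices form a cell, which are a fraction $n^{-o(1)}$ of the total. Draw an integer with the law of $|\mathcal O|$, and use that many of them. Since $\alpha<3/2$, for small $\epsilon$ the $M^{3/2-\epsilon}$ samples suffice and no cell is repeated, with probability tending to one. The selected set therefore has the law of $\mathcal O$ up to total variation $o(1)$.

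Draw the accessible features independently. For a sample with coefficients $\omega$ and label $\ell$, draw an error from

$$p_0(e\mid z)\Big[1+\frac{(q-1)^3}{1-\eta}\,\mathrm{Re}\{\hat\Delta(e,z,\omega)\chi(\ell)\}\Big].\tag{S6}$$

This is nonnegative because $|\hat\Delta|\le\sup|\Delta|$. It integrates to one because $\int p_0\Delta\,de=0$ for every $b$.

If the labels are noisy linear combinations, then $E\{\chi(\ell)\mid\omega,b\}=(1-\eta)\chi(\omega^Tb)$. Averaging (S6) over $\ell$ and $\omega$ gives $p_0(1+\Delta)$, the law in the theorem. If the labels are uniform, the average is $p_0$. For this second law the latent information equals $J_{\rm acc}$.

Now draw the covariates, draw $\beta$ from the prior of Section S2, and form the responses. Run a given polynomial-time estimator, and clip its output to the range of $a^T\beta$ under the prior. Clipping does not increase the loss, and makes $N(T-a^T\beta)^2$ at most a constant $C_B$. Accept with probability $N(T-a^T\beta)^2/C_B$.

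By Condition 2, the scaled Bayes risks under the two laws differ by $o(1)$. Under the second law, Sections S2 and S4.1 bound the scaled Bayes risk below by

$$\big(J_{\rm acc}/\nu+10|u|^2/B^2\big)^{-1}-o(1).$$

Letting $B\to\infty$ completes the proof. ∎

## S6 Proof of Theorem 5

### S6.1 Construction

Give actor $i$ independent fair signs $A_i^1,\dots,A_i^k,B_i$, and put $A_i=\prod_lA_i^l$. Give layer $r$ a fair sign $C_r$. Give each ordered pair of actors a uniform index $l_{ij}\in\{1,\dots,k\}$ and a fair sign $M_{ij}$.

Each cell $c=(i,j,r)$ has a fair bit $b_c\in\{0,1\}$ and carries the *message*

$$\big(l_{ij},\ b_c,\ M_{ij}(A_i^{l_{ij}})^{b_c}\big),$$

coded as an integer $Q_c\in\{1,\dots,4k\}$. A single message on a pair is independent of the sender's signs. Two messages on the same pair with different bits reveal one of those signs.

Put $\sigma_c=A_iB_jC_r$ and $\xi_c=3Q_c+\varepsilon_c$. Given everything else, the $\varepsilon_c$ are independent with densities $\lambda(e)(1+\sigma_ce/2)$ on $[-1,1]$, where $\lambda$ is as in Section S2. Thus $\xi_c$ determines $Q_c$ and $\varepsilon_c$.

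This array has the form (2), since the order of $U_i$ and $U_j$ can be used to split a variable on an unordered pair into two on ordered pairs. It satisfies (A2) with

$$s_o=-\frac{\lambda'(\varepsilon_o)}{\lambda(\varepsilon_o)}-\frac{\sigma_o}{2+\sigma_o\varepsilon_o}.$$

The second term has conditional mean zero given $\varepsilon_o$. Hence $\|E(s_o\mid\varepsilon_o)\|^2=10<\|s_o\|^2=J_{\rm lat}$.

Write $\alpha=1+\epsilon$ and $\gamma=\epsilon-k(1-2\epsilon)$, so that $\alpha>\alpha_k$ exactly when $\gamma>0$. In (4), each cell now costs $2-\epsilon$.

### S6.2 Below the threshold

Let $\gamma\le0$, and let $H$ be admissible. Call a sender $i$ *exposed* if, for at least $k$ receivers $j$, the ordered pair $(i,j)$ occurs in two or more cells of $H$.

Condition on all messages in $H$ and on $A_i$ for the exposed senders. The messages of an unexposed sender carry information on at most $k-1$ of its signs. So the remaining $A_i$, the $B_j$ and the $C_r$ are still independent and fair.

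Expand the likelihood $\prod_{c\ne o}(1+\sigma_c\varepsilon_c/2)$. It shows that $\sigma_o$ remains fair given the other $\varepsilon_c$, unless some set $K$ with $o\in K\subset H$ uses every receiver, every layer and every unexposed sender an even number of times.

Suppose such a $K$ exists. Let it have $t$ cells, and let $w$ senders occur in it exactly once. These $w$ senders are exposed, and $K$ has at most $t+w+(t-w)/2$ vertices.

For each of the $w$ senders, enlarge $K$ within $H$ so that it contains two cells on each of $k$ repeated pairs. Each pair adds either two cells and at most three vertices, or one cell and at most one vertex. In both cases the number of vertices minus $2-\epsilon$ times the number of cells changes by at most $2\epsilon-1$. For the enlarged set, this difference is at most

$$(t-w)(\epsilon-\tfrac12)+w\gamma\le0 .$$

Admissibility makes the difference positive for every subset of $H$ containing the root, which is a contradiction.

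Thus $(\sigma_o,\varepsilon_o)$ is independent of the messages and the other $\varepsilon_c$. It follows that $E(s_o\mid\xi_H)=E(s_o\mid\varepsilon_o)$, and $J_\alpha=10$.

### S6.3 Above the threshold

Let $\gamma>0$. By monotonicity we may assume $\epsilon<1/2$.

Join the receiver of the root to its layer by a path of $2t+1$ cells, in which consecutive cells alternately share a new layer and a new receiver. Give the middle cell the sender of the root. Give every other cell a new sender. Attach to each new sender $k$ repeated pairs, each consisting of two cells on one new receiver and two new layers.

We check (4). Consider one new sender, its attached cells and its path cell, leaving aside the receivers and layers on the path. A subset of these cells that includes the path cell contributes at least

$$1-(2-\epsilon)-k(1-2\epsilon)=\gamma-1$$

to $v(F)-(2-\epsilon)|F|$. A nonempty subset that omits the path cell contributes at least $1-k(1-2\epsilon)>0$. The middle cell contributes $\epsilon-2$.

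A run of $j$ consecutive path cells also contains $j+1$ path vertices, of which only the ends of the whole path are root vertices. Its total contribution is therefore at least:

* $j\gamma$, if it omits the middle cell;
* $(j-1)\gamma+\epsilon$, if it includes the middle cell and neither end;
* $t\gamma+\epsilon-2$, if it includes the middle cell and an end.

All three are positive for large $t$, so the motif is admissible.

With positive probability, independently of the signs, the attached messages reveal $A_i$ for every new sender. On that event let $Y$ be the product of these $A_i$ and of the $\varepsilon_c$ along the path; otherwise let $Y=0$. The conditional mean of $\varepsilon_c$ is a positive multiple of $\sigma_c$, and the signs of the internal receivers and layers cancel. Given the effects at the root, the mean of $Y$ is therefore a fixed positive multiple of $\sigma_o$.

Now join infinitely many copies of this motif at the root. Their union is admissible, and by the strong law its errors determine $\sigma_o$, and hence $s_o$. By (S1), $J_\alpha=\|s_o\|^2=J_{\rm lat}$. ∎
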